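# Replay Once, Ask Later: The Replay Complexity of Causal Effect Bounds over a Feature Class under Structural Non-overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Replaying a stochastic algorithm can replace unlogged propensities when bounding the conditional treatment-averaged causal effect (C-TACE) of a content feature. We ask how many replays are needed when one replay log must serve every feature in a class. We assume iid units, iid replays, outcomes in $[0,1]$ and a countable class of binary features. Overlap is not assumed. Every feature must receive a valid interval that is as accurate, up to a constant, as inverse weighting with known propensities trimmed at the best threshold above $1/M$, where $M$ is at most the sample size.

We prove a trichotomy. As $M$ grows, the least worst-case expected number of replays per unit is $\Theta(1)$ if the class has finite eluder dimension, $\Theta(\log M)$ if it has infinite eluder dimension and finite star number, and $\Theta(M)$ otherwise. One stopping rule attains all three rates with finite-sample coverage, and the lower bounds hold for all adaptive designs. Uniformly over classes, the rule is optimal up to the logarithm of its own cost. Under a propensity tail condition with exponent $\kappa$, the threshold for root-$n$ excess width at bounded cost is $\kappa=1$ for classes of finite star number and $\kappa=2$ for halfspaces in dimension at least two.

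## 1 Introduction

A platform that serves generated text usually has many causal questions about the same logs. Analysts may ask whether longer responses improve retention at each possible length cutoff, or whether some direction in an embedding predicts a causal gain. Athey et al. (2026) formalize such feature effects as C-TACEs. They show that replays of the algorithm can supply the weights when propensities are not logged. Each replay costs a model call, and the model may be retired before all the questions have been asked.

Anonymous (2027) studies the case in which some units never receive the alternative feature. That paper bounds the C-TACE by the roots of two monotone functions. It then allocates a replay budget by minimizing a surrogate for the interval width. The analysis concerns one prespecified feature and two candidate treatments per unit. It gives no lower bound on the budget, and it lists multiple treatments and lower replay cost as future work.

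With a large treatment space, a new difficulty appears. A replay that reproduces the observed treatment matches it on every feature at once, but a generative model almost never repeats itself. Each replay then matches the observed treatment on some features and misses on others. The budget therefore depends on the family of questions to be answered. We determine this dependence, under the assumptions of Section 2.

- **One design for a whole class.** The design replays a unit until no feature separates the observed treatment from its replays, or until a random cap is reached. Its cost is governed by an expected number of records. It gives finite-sample intervals without overlap, and simultaneous intervals for VC classes (Proposition 2 and Theorem 3).
- **The replay complexity of every class.** A lower bound for adaptive designs shows that the cost of known-propensity accuracy is constant, logarithmic or linear in the resolution $M$. Two combinatorial parameters decide which case holds (Theorems 4 and 5).
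- **What a bounded budget can buy.** Under a tail condition of the type used by Anonymous (2027), we locate the critical exponent for classes of finite star number and for halfspaces (Theorem 6).

Sections 2 and 3 set up the problem. Section 4 gives the design, Section 5 proves its efficiency, and Section 6 works out examples. Related work and proofs are in the appendix.

## 2 Causal Framework and Data Mechanism

### 2.1 Basic setting and scientific question

Let $\mathcal A$ be a standard Borel treatment space. Unit $i=1,\dots,n$ has a hidden state $\mathcal G_i$ with three parts:

- the algorithm's output distribution $\mu_i$ on $\mathcal A$;
- potential outcomes $Y_i(a)\in[0,1]$;
- a fallback treatment, which matters only under non-overlap.

The states are iid from an arbitrary population $P$. The analyst observes $A_i\sim\mu_i$ and $Y_i=Y_i(A_i)$. Our upper bounds use no covariates, and our lower bounds may take covariates to be constant.

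A binary feature is described by the set $S\subseteq\mathcal A$ of treatments that lack it. A real-valued feature enters through its threshold sets. A *feature class* $\mathcal S$ is a countable family of measurable sets, at least one of which is neither $\emptyset$ nor $\mathcal A$. Countability avoids measurability issues; in the examples, take rational parameters.

Fix $S$ and drop the unit index. Write
$$V=\mathbf 1(A\notin S),\qquad p=\mu(S),\qquad I=\mathbf 1(p>0).$$
When $V=1$, the non-realized treatment $A^N$ is a draw from $\mu(\cdot\mid S)$ if $p>0$, and is the fallback if $p=0$. The C-TACE is
$$\tau_S=\mathbb E\{Y-Y(A^N)\mid A\notin S,\ A^N\in S\}.$$
At $p=0$, both the counterfactual outcome and membership in the target population are hidden, as in Anonymous (2027).

**Scientific question.** How many replays are needed before every $\tau_S$, $S\in\mathcal S$, can be bounded as accurately as if its propensity had been logged?

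### 2.2 Stochastic assignment and replay

**Assumption 1.** Conditional on all states, the observed treatments and replays are independent, and those of unit $i$ have law $\mu_i$. A replay returns a treatment and no outcome.

A *procedure* knows $\mathcal S$ and sees all pairs $(A_i,Y_i)$. It repeatedly selects a unit to replay, using everything observed so far and any auxiliary randomness. After stopping, it reports an interval $C_S$ for every $S\in\mathcal S$. Its *cost* is
$$\sup_P\ \mathbb E_P(\text{total number of replays})/n .$$
Throughout, $n\ge2$ and $\alpha\in(0,1/4]$.

## 3 Identification and Bounds under Non-overlap

### 3.1 Partial identification bound

Define
$$d=\mathbb E(IV),\qquad \theta=\mathbb E\Big[I\Big\{VY-(1-V)Y\frac{1-p}{p}\Big\}\Big].$$
We consider only pairs $(P,S)$ with $d>0$. The untrimmed root functions of Anonymous (2027) take the form
$$F_+(t)=\theta-td+\mathbb E[(1-I)(Y-t)_+],$$
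$$F_-(t)=\theta-td-\mathbb E[(1-I)(1+t-Y)_+].$$
Both have slopes in $[-1,-d]$. Since $|\theta|\le d$, they have unique roots in $[-1,1]$, denoted $U$ and $L$ respectively.

Let $Z$ indicate target membership. Split the identity $\mathbb E[Z\{Y-Y(A^N)-\tau_S\}]=0$ according to $I$, and bound the part with $I=0$ pointwise. This gives $F_-(\tau_S)\le0\le F_+(\tau_S)$, so $\tau_S\in[L,U]$. If $p>0$ almost surely, then $L=U=\tau_S$.

A procedure is *valid* if $\mathbb P([L,U]\subseteq C_S)\ge1-\alpha$ for every $(P,S)$. Its *excess width* is
$$\mathcal E(P,S)=\mathbb E\{|C_S|-(U-L)\}_+ .$$

### 3.2 The known-propensity benchmark

For an integer *resolution* $M\le n$, put
$$\omega_{n,M}(P,S)=\frac1{\sqrt n}+\inf_{1/M\le c\le1}\left\{\mathbb P(0<p<c)+\sqrt{\frac{\mathbb E[p^{-1};\,p\ge c]}{n}}\right\}.\tag{1}$$
This is the usual bias-plus-standard-error bound for inverse weighting with known propensities, trimmed at the best threshold $c\ge1/M$. At $M=n$, its order cannot be improved in the following sense.

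**Proposition 1 (Oracle limit).** *Fix $S$ and any law of $\mu$ with $d\ge1/4$. Let $P$ have this law, with fair-coin outcomes independent of $\mu$. Every valid procedure satisfies $\mathcal E(P,S)\ge\omega_{n,n}(P,S)/6144$, even if it observes $\mu_1,\dots,\mu_n$.*

Call a valid procedure *$K$-efficient at resolution $M$* if
$$d\,\mathcal E(P,S)\le K\,\omega_{n,M}(P,S)\qquad\text{for all }P\text{ and all }S\in\mathcal S.\tag{2}$$
Set $z_\alpha=\sqrt{40\log(6/\alpha)}$ and $K_\alpha=48+10z_\alpha$. The **replay complexity** $b^*_{n,M}(\mathcal S)$ is the infimum of the costs of $K_\alpha$-efficient procedures. By Theorem 4 below, any larger fixed $K$ gives the same rates.

## 4 Replay-Aware Estimation and Inference

### 4.1 Record replay

In a sequence $a_1,a_2,\dots$, call $a_m$ a *record* if some $S\in\mathcal S$ contains $a_m$ and no earlier term. Let $q_m(\mu)$ be the probability that the $m$th of a sequence of iid draws from $\mu$ is a record. This probability is nonincreasing in $m$. Define
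$$r_M(\mu)=\sum_{m=1}^Mq_m(\mu),\qquad r_M=\sup_\mu r_M(\mu)\ge1 .$$

Fix $1=\pi_0\ge\pi_1\ge\dots>0$ with $\pi_m\to0$. A *stream* with anchor $B_0$ first draws an independent cap $T$ with $\mathbb P(T\ge m)=\pi_m$. It requests its $m$th replay $B_m$ if and only if
$$m\le T\quad\text{and some }S\in\mathcal S\text{ contains }B_0\text{ but none of }B_1,\dots,B_{m-1}.\tag{3}$$
The stream's score for $S$ is
$$\mathbf 1(B_0\in S)\sum_{m=1}^{T}\frac{\mathbf 1(B_1,\dots,B_m\notin S)}{\pi_m}.\tag{4}$$
If the stream stops before its cap, all later terms vanish for every $S$. Thus (4) is observable for the whole class.

Each unit runs two streams. The first is anchored at $A$, and its score is $G$. The second is anchored at a fresh replay $B_0'$, and its score is $G'$. Put $H=\mathbf 1(B_0'\in S)+G'$. Unless stated otherwise, we use the *geometric cap* $\pi_m=\{1-1/(2M)\}^m$.

**Proposition 2 (Scores and cost).** *Let $v(p)=\sum_{l\ge0}(1-p)^l/\pi_l$. If $p=0$, then $G=H=0$ almost surely. If $p>0$, then*
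$$\mathbb E(G\mid\mathcal G,A)=(1-V)\frac{1-p}p,\qquad \mathbb E(H\mid\mathcal G,A)=1,$$
*and both $\mathbb E(G^2\mid\mathcal G)$ and $\mathbb E(H^2\mid\mathcal G)$ are at most $2v(p)$.*

*A unit with distribution $\mu$ uses $1+2\sum_{m\ge1}\pi_mq_m(\mu)$ replays on average. For the geometric cap, this is at most $1+6r_M(\mu)$, and $v(p)\le2/p$ whenever $p\ge1/M$.*

So $G$ supplies the inverse weight, and $H$ is an unbiased substitute for the overlap indicator.

### 4.2 Finite-sample confidence coverage

For $t\in[-1,1]$, define
$$X(t)=2-V(Y-t)_++V(t-Y)_+H+YG,\qquad \Gamma=2+G+H.$$
The function $X$ is continuous and nondecreasing, and $0\le X(t)\le\Gamma$. Proposition 2 gives
$$\mathbb EX(t)=2-F_+(t).\tag{5}$$
Write $\bar X$ for the sample mean and $\|\Gamma\|=(\sum_i\Gamma_i^2)^{1/2}$.

**Algorithm 1 (Record replay).**

1. Run both streams for every unit and store their outputs.
2. When a feature $S$ is queried, compute its scores and set $\Delta=z\|\Gamma\|/n$.
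3. Set $\widehat U=\inf\{t\in[-1,1]:\bar X(t)-\Delta>2\}$, with $\inf\emptyset=1$.
4. Repeat step 3 with $1-Y$ in place of $Y$, and call the result $-\widehat L$.
5. Report $C_S=[\widehat L,\widehat U]$.

**Theorem 3 (Endpoint inference).**

*(a) For any cap law, Algorithm 1 with $z=z_\alpha$ is valid.*

*(b) For any cap law, any $z>0$ and any $c\in(0,1]$,*
$$d\,\mathcal E(P,S)\le(48+10z)\left\{\frac1{\sqrt n}+\mathbb P(0<p<c)+\sqrt{\frac{\mathbb E[v(p);\,p\ge c]}{2n}}\right\}.\tag{6}$$
*In particular, the geometric cap with $z=z_\alpha$ is $K_\alpha$-efficient at resolution $M$ and costs at most $7r_M$.*

*(c) Suppose $\mathcal S$ has VC dimension at most $\nu$, where $\nu\ge1$ is an integer. Use the geometric cap and*
$$z=2+4\sqrt{10\log\{36n^2(16nM\nu)^\nu/\alpha\}}.$$
*Then, with probability at least $1-\alpha$, coverage holds for all $S\in\mathcal S$ with $d>0$ simultaneously.*

Part (c) allows the feature to be selected after inspecting the data, with no additional replays. No trimming threshold or smoothing parameter has to be tuned.

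## 5 Optimal Efficiency under Replay Budget

### 5.1 The replay complexity of a feature class

For $x\ge1$, an *$x$-ladder* consists of distinct treatments $a_1,\dots,a_k$, weights $w_j\ge1/x$ with $\sum_jw_j\le1$, and sets $S_j\in\mathcal S$ such that
$$a_j\in S_j,\qquad w(S_j):=\sum_{l:\,a_l\in S_j}w_l\le2w_j .$$
Each treatment thus carries at least half the weight of its own set. Let $k_x\ge1$ be the largest size of an $x$-ladder.

**Theorem 4 (Lower bound for adaptive designs).** *Let $\Lambda=5760^2$, $K\ge1$ and $x=\min(M,n/K^2)\ge2\Lambda$. Every procedure that is $K$-efficient at resolution $M$ has cost at least*
$$\frac{k_x}{6\Lambda^2K^2}.$$
*This remains true if the procedure receives any finite number of additional logged units for free.*

The hard population has no treatment effects, and every feature used in the proof has full overlap. The cost therefore does not come from partial identification.

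Two classical parameters determine how $r_M$ and $k_M$ grow. We take both relative to the empty set.

- The *eluder dimension* $\mathfrak e$ is the supremum of the lengths of sequences in which every term is a record.
- The *star number* $\mathfrak s$ is the supremum of those $k$ for which there are distinct $a_1,\dots,a_k$ and sets $S_j\in\mathcal S$ with $S_j\cap\{a_1,\dots,a_k\}=\{a_j\}$.

Clearly $\mathfrak s\le\mathfrak e$.

**Theorem 5 (Replay trichotomy).** *There are constants $c_\alpha>0$ and $M_\alpha$, depending only on $\alpha$, such that for every feature class and all $n\ge M\ge M_\alpha$,*
$$c_\alpha\max\Big\{k_M,\ \frac{r_M}{\log(2r_M)}\Big\}\ \le\ b^*_{n,M}(\mathcal S)\ \le\ 7r_M .\tag{7}$$
*Every class falls into exactly one of three cases.*

1. *If $\mathfrak e<\infty$, then $c_\alpha\le b^*_{n,M}\le7\mathfrak e$. Moreover $b^*_{n,M}\ge c_\alpha\mathfrak e$ once $M\ge2^{\mathfrak e}$.*
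2. *If $\mathfrak e=\infty$ and $\mathfrak s<\infty$, then $c_\alpha\log M\le b^*_{n,M}\le7\mathfrak s(1+\log M)$.*
3. *If $\mathfrak s=\infty$, then $c_\alpha M\le b^*_{n,M}\le7M$.*

*If $\mathcal S$ is closed under complements, the first case holds exactly when $\mathcal S$ is finite.*

At $M=n$, the total budget needed to match the oracle benchmark is therefore $\Theta(n)$, $\Theta(n\log n)$ or $\Theta(n^2)$. No fixed class has an intermediate rate. Up to constants depending only on $\alpha$, the eluder dimension is the smallest per-unit budget that suffices at all sample sizes.

### 5.2 Bounded budgets under a tail condition

An analyst may instead fix the budget and ask which features can still be estimated accurately. For $\kappa>0$, let $\mathcal T_\kappa$ be the set of pairs $(P,S)$ with
$$d\ge1/4,\qquad \mathbb P(0<p\le t)\le(2t)^\kappa\quad\text{for all }t>0 .$$
This is a one-sided version of condition (9) of Anonymous (2027), and it allows an atom at $p=0$. Call $\mathcal S$ *affordable at $\kappa$* if some sequence of valid procedures has cost bounded in $n$ and $\sup_{\mathcal T_\kappa}\mathcal E=O(n^{-1/2})$.

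**Theorem 6 (Critical tail exponents).**

*(a) A class with $\mathfrak s<\infty$ is affordable at every $\kappa>1$. No class is affordable at any $\kappa<1$.*

*(b) Every class is affordable at every $\kappa>2$.*

*(c) For halfspaces in $\mathbb R^D$ with $D\ge2$, every valid procedure of cost at most $b$, where $b\ge1$, satisfies*
$$\sup_{\mathcal T_\kappa}\mathcal E\ge c_\kappa(bn)^{-\kappa/(2+\kappa)}$$
*for some $c_\kappa>0$. Hence halfspaces are not affordable at any $\kappa<2$.*

## 6 Examples

In the table, $n\ge M\ge M_\alpha$, and the implied constants depend only on $\alpha$.

| Feature class | Order of $b^*_{n,M}$ |
|---|---|
| $D$ binary features, each of which can be the only one absent | $\min(D,M)$ |
| All coordinate thresholds $\{a_l\le x\}$ on $\mathbb R^D$, with $M\ge2D$ | $D\log(M/D)$ |
| Conjunctions $\{a_1\le x,\ a_2\le y\}$ on $\mathbb R^2$ | $M$ |
| Halfspaces (linear probes) in $\mathbb R^D$, with $D\ge2$ | $M$ |

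The rows follow from (7) and Lemma 10 in Appendix D. In the first row, $\mathfrak s=\mathfrak e=D$. In the last two rows, $\mathfrak s=\infty$, as shown by points on an antidiagonal and on a parabola respectively.

In the second row, $\mathfrak s=D$, so $r_M\le D+D\log(M/D)$. For a matching ladder, let $e_l$ be the coordinate vectors and take the points $-te_l$ for $1\le t\le\lfloor\log_2(M/D)\rfloor$. Give $-te_l$ the weight $2^{-t}/D$ and the set $\{a_l\le-t\}$.

Record replay also becomes cheaper on benign algorithms without being told that they are benign. For halfspaces, rule (3) stops when the anchor enters the convex hull of its replays. If $\mu$ has a density, $mq_m(\mu)$ is the expected number of hull vertices among $m$ draws. For a nondegenerate Gaussian, this number is $O_D((\log m)^{(D-1)/2})$ (Raynaud, 1970). If every $\mu_i$ is such a Gaussian, with any mean and covariance, the expected number of replays per unit is therefore $O_D((\log M)^{(D+1)/2})$.

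## 7 Discussion

The cost of replacing logged propensities by replay depends on the feature class in a rigid way. Asking about every threshold of two scores costs $\log M$ replays per unit. Asking about their conjunctions costs $M$, although both classes have small VC dimension.

Three limitations remain.

- The growth in $M$ is exact for every class, but the class-uniform bound (7) leaves a factor of $\log(2r_M)$ that we have not closed.
- The optimality results concern featurewise coverage. We do not claim that the width in Theorem 3(c) is optimal among simultaneous bands.
- The constants are conservative; for example, $z_{0.05}\approx13.8$. We report no experiments.

## References

Anonymous. Explore overlap boundary: Causal effect bounds via assignment replay from stochastic algorithm under structural non-overlap. Submission to ICLR, 2027.

S. Athey, G. Imbens, and Z. Ji. Estimating causal effects from data generated by stochastic algorithms. arXiv:2607.05792, 2026.

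D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15, 1994.

V. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

B. Efron. The convex hull of a random set of points. *Biometrika*, 52, 1965.

J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33, 1945.

S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17, 2016.

S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*, 2024.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

M. Kac. On the notion of recurrence in discrete stochastic processes. *Bulletin of the AMS*, 53, 1947.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

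S. Lee and M. Weidner. Bounding treatment effects by pooling limited information across observations. *Journal of Econometrics*, 256, 2026.

G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 68, 2022.

G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.

H. Raynaud. Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. I. *Journal of Applied Probability*, 7, 1970.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

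H. P. Susmann, A. McClean, and I. Díaz. Non-overlap average treatment effect bounds. arXiv:2509.20206, 2026.

## A Related Work

**Replay and inverse sampling.** The root bounds and the budget question come from Anonymous (2027). That paper allows a real-valued feature on a pair of candidates, whereas we allow a class of binary features on an arbitrary treatment space.

The closest design is in Athey et al. (2026, Section 9.3). They obtain unbiased weights by replaying until the observed feature value recurs, and they extend this to a prespecified set of features using one stream per unit. Rule (3) builds on that idea. Our contribution is the analysis of its cost over a class, together with the lower bounds and the resulting classification.

Inverse sampling goes back to Haldane (1945), and Neu and Bartók (2013) use it for importance weights. The identity $\mathbb E(H\mid\mathcal G)=I$ is a form of the recurrence formula of Kac (1947). Reweighting by a random cap follows Rhee and Glynn (2015). Lee and Valiant (2021) prove adaptive lower bounds for a single functional of a population of coins.

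**Non-overlap and known propensities.** Susmann et al. (2026) and Lee and Weidner (2026) bound average effects without overlap. Ma et al. (2022) show that a trade-off of the form (1) is minimax for bandit evaluation with a known logging policy. Proposition 1 is the analogous statement here, and it serves only to justify the benchmark. Lemma 7 is an elementary inequality of the self-normalized type surveyed by de la Peña et al. (2009).

**Combinatorial dimensions.** The star number is due to Hanneke and Yang (2015), and the eluder dimension to Russo and Van Roy (2013). Li et al. (2022) and Hanneke (2024) study how they are related; the latter also links finite eluder dimension to finiteness of the class. Records are the queries made by the active learner of Cohn et al. (1994) when all labels are zero. The bound $q_m\le\mathfrak s/m$ is known in that setting (Hanneke, 2016). For halfspaces, the exchangeability identity behind it is due to Efron (1965).

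## B Replay Identities and Coverage

**Proof of Proposition 2.** For the analysis, extend each stream to an infinite iid sequence. This does not change (4). The case $p=0$ is immediate, so let $p>0$.

Given $B_0\in S$, the $m$th summand in (4) has mean $(1-p)^m$. These means sum to $(1-p)/p$, which gives the formula for $G$. The second stream is independent of $A$ given the state. Hence $\mathbb E(H\mid\mathcal G,A)=p+p(1-p)/p=1$.

For $l\le m$, the product of the $l$th and $m$th terms of $G$ has conditional mean $p(1-p)^m/\pi_l$. Therefore
$$\mathbb E(G^2\mid\mathcal G)\le2\sum_{l\ge1}\sum_{m\ge l}\frac{p(1-p)^m}{\pi_l}=2\{v(p)-1\}.$$
Since $H^2=\mathbf 1(B_0'\in S)+2G'+G'^2$, its conditional mean is at most $p+2(1-p)+2\{v(p)-1\}\le2v(p)$.

Given the state, $B_0,\dots,B_{m-1}$ are iid. Event (3) thus has probability $\pi_mq_m(\mu)$, which gives the cost formula. For the geometric cap, monotonicity of $q_m$ yields
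$$\sum_{m\ge1}\pi_mq_m\le r_M(\mu)+q_M\sum_{m\ge1}\pi_m\le r_M(\mu)+2Mq_M\le3r_M(\mu).$$
Finally, for $p\ge1/M$, summing a geometric series gives $v(p)\le1/\{p-1/(2M)\}\le2/p$. ∎

**Lemma 7.** *Let $\xi_1,\dots,\xi_n$ be independent, nonnegative and integrable. For every $\ell>0$,*
$$\mathbb P\Big\{\sum_i(\xi_i-\mathbb E\xi_i)>2\sqrt\ell\,\|\xi\|\Big\}\le3e^{-\ell/10}.$$

*Proof.* We use Bernstein's inequality in the following form. A sum of independent $[0,1]$-valued variables with total variance at most $\ell$ deviates from its mean by more than $\ell/2$, in a given direction, with probability at most $e^{-3\ell/28}\le e^{-\ell/10}$.

Suppose first that $\sum_i\mathbb P(\xi_i>0)\le\ell$. Except with probability $e^{-\ell/10}$, at most $3\ell/2$ terms are nonzero. Cauchy–Schwarz then gives $\sum\xi_i\le\sqrt{3\ell/2}\,\|\xi\|$.

Otherwise, by continuity there is $\lambda>0$ such that $u_i=\min(1,\lambda\xi_i)$ satisfies $\sum\mathbb Eu_i^2=\ell$. Except with probability $3e^{-\ell/10}$,
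$$\sum(u_i-\mathbb Eu_i)\le\ell/2,\qquad \ell/2\le\sum u_i^2\le3\ell/2 .$$
On this event, $\lambda\|\xi\|\ge\sqrt{\ell/2}$, and at most $3\ell/2$ indices have $u_i=1$. Since $\mathbb Eu_i\le\lambda\mathbb E\xi_i$,
$$\lambda\sum(\xi_i-\mathbb E\xi_i)\le\frac\ell2+\lambda\sum_{u_i=1}\xi_i\le\lambda\big(\sqrt{\ell/2}+\sqrt{3\ell/2}\big)\|\xi\|\le2\lambda\sqrt\ell\,\|\xi\|.\qquad∎$$

**Proof of Theorem 3.** Replacing $Y$ by $1-Y$ changes $\theta$ to $-\theta$ and $F_+(t)$ to $-F_-(-t)$. It therefore changes $U$ to $-L$. So it suffices to analyze the upper endpoint and double the bounds.

*(a)* If $\widehat U<U$, monotonicity gives
$$\sum_iX_i(U)-2n>z\|\Gamma\|\ge z\|X(U)\|.\tag{8}$$
By (5), $\mathbb EX(U)=2$. Lemma 7 with $\ell=10\log(6/\alpha)$ bounds the probability of (8) by $\alpha/2$.

*(b)* Let $\omega$ be the expression in braces in (6), and let $\mathcal B=\{0<p<c\}$. By Proposition 2 and the inequality $\Gamma^2\le3(4+G^2+H^2)$,
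$$\mathbb E[\Gamma;\mathcal B]\le4\mathbb P(\mathcal B),\qquad \mathbb E[\Gamma^2;\mathcal B^c]\le12+12\,\mathbb E[v(p);p\ge c].$$
Split each summand according to $\mathcal B$. This gives
$$\frac{\mathbb E\|\Gamma\|}{n}\le\sqrt{\frac{\mathbb E[\Gamma^2;\mathcal B^c]}n}+\mathbb E[\Gamma;\mathcal B]\le5\omega.$$
Likewise, any unit-level variable with $0\le\xi\le\Gamma$ satisfies
$$\mathbb E|\bar\xi-\mathbb E\xi|\le\sqrt{\frac{\mathbb E[\Gamma^2;\mathcal B^c]}n}+2\,\mathbb E[\Gamma;\mathcal B]\le8\omega.$$
Now
$$X(t)=X(-1)+\int_{-1}^tV\{\mathbf 1(Y>u)+\mathbf 1(Y\le u)H\}\,du.$$
Both $X(-1)$ and the integrand lie in $[0,\Gamma]$. Hence $R=\sup_t|\bar X(t)-\mathbb EX(t)|$ has mean at most $8\omega+2\cdot8\omega=24\omega$.

If $\widehat U>U$, continuity gives $\bar X(\widehat U)-\Delta\le2$. By (5) and the slope bound,
$$d(\widehat U-U)\le-F_+(\widehat U)\le R+\Delta.$$
Thus $d\,\mathbb E(\widehat U-U)_+\le(24+5z)\omega$, which proves (6). The last claim of (b) follows from Proposition 2.

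*(c)* Let $\ell=10\log\{36n^2(16nM\nu)^\nu/\alpha\}$, so that $z=2+4\sqrt\ell$. Let $\mathcal F$ be the event that (8) holds for some $S$. On $\mathcal F$, take the first such $S$ in an enumeration of $\mathcal S$. Round its $U$ up to a multiple $t$ of $1/n$. Then $m=2-F_+(t)$ lies in $[2,2+1/n]$, and
$$\sum X_i(t)-nm>z\|\Gamma\|-1.$$

Draw an independent copy of the data, with scores $X_i^*$. Given the original data, Markov's inequality shows that $\sum X_i^*(t)\le(n+1)m$ with probability at least $1/(n+1)$. Since $m\le3$ and $\|\Gamma\|\ge2$, we then have
$$\sum_i\{X_i(t)-X_i^*(t)\}>z\|\Gamma\|-4\ge4\sqrt\ell\,\|X(t)\|.\tag{9}$$
So $\mathbb P(\mathcal F)$ is at most $n+1$ times the probability that (9) holds for some $S$ and some grid point $t$.

Extend every stream to its cap, and condition on the unordered pairs formed by each unit's data and its copy. For fixed $(S,t)$, the $X_i(t)$ are conditionally independent. Also, $X_i(t)-X_i^*(t)$ is twice the conditionally centered value of $X_i(t)$. By Lemma 7, (9) has conditional probability at most $3e^{-\ell/10}$.

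The scores depend on $S$ only through its trace on the $N$ treatments in the double sample. Sauer's lemma (Sauer, 1972) bounds the number of traces by $(N+1)^\nu\le(2N)^\nu$. Here $N$ is a sum of $4n$ geometric variables $T+1$ of mean $2M$. Each has $\nu$th moment at most $\nu!\,(2M)^\nu$, so Minkowski's inequality gives $\mathbb E(2N)^\nu\le(16nM\nu)^\nu$. There are $2n+1$ grid points. Therefore
$$\mathbb P(\mathcal F)\le3(n+1)(2n+1)(16nM\nu)^\nu e^{-\ell/10}\le\alpha/2.\qquad∎$$

## C Information Limits

Write $\mathrm{KL}(P\|P')$ for the Kullback–Leibler divergence between the laws of a procedure's full transcript under the two populations.

**Lemma 8.** *Fix $S$. If $U(P')\ge U(P)+\varepsilon$ and $\mathrm{KL}(P\|P')\le1/8$, then a valid procedure has $\mathcal E(P,S)\ge\varepsilon/4$.*

*Proof.* By Pinsker's inequality, the total variation distance is at most $1/4$. Under $P$, the interval therefore contains $U(P')$ with probability at least $1/2$. It contains $L(P)$ with probability at least $3/4$. So it contains both with probability at least $1/4$. ∎

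We also use the following consequence of the slope bound. If $\theta$ increases by $\varepsilon$ and the other terms of $F_+$ are unchanged, then $U$ increases by at least $\varepsilon$.

**Proof of Proposition 1.** Let $\mathcal D=\{0<p\le7/8\}$. Then $\mathbb P(\mathcal D)\ge d-1/8\ge1/8$. For $s\in(0,1]$, put
$$u=\min(1,s/p)\mathbf 1_{\mathcal D},\qquad g=\mathbb Eu,\qquad\varphi(s)=n\,\mathbb E(pu^2).$$
The function $\varphi$ is continuous and tends to zero as $s\downarrow0$. Choose $s$ with $\varphi(s)=1$, or take $s=1$ if $\varphi(1)<1$.

Let $P'$ lower the outcome mean on $S$ to $1/2-u/8$. Replays carry no information once the $\mu_i$ are known. For $y\le1/8$, the divergence from a fair coin to a coin of mean $1/2-y$ is at most $4y^2$. Hence $\mathrm{KL}(P\|P')\le\varphi(s)/16\le1/8$. The parameter $\theta$ increases by $\mathbb E[(1-p)u]/8\ge g/64$. Lemma 8 gives $\mathcal E\ge g/256$.

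It remains to show that $\omega_{n,n}\le24g$. If $\varphi(1)<1$, then $g\ge1/8$ and $\omega_{n,n}\le3$.

Otherwise, $pu\le s$ gives $1\le nsg$, and so $s\ge1/n$. Also $g\ge s/8$, so $1/n\le8g^2$. Take $c=\min(s,7/8)\ge1/n$. Then
$$\mathbb P(0<p<c)\le g,\qquad\mathbb E[p^{-1};p\ge c]\le g/s+8/7\le ng^2+8/7.$$
Substituting into (1) gives $\omega_{n,n}\le8g$. ∎

**The hard populations.** Let $w$ be a positive probability vector on distinct treatments $a_1,\dots,a_k$. Each unit draws its own hidden vector $\sigma\in\{-1,1\}^k$ uniformly, and uses
$$\mu_\sigma(a_l)=w_l\Big(1+\frac{\sigma_l-\sum_mw_m\sigma_m}{4}\Big)\in\Big[\frac{w_l}2,\frac{3w_l}2\Big].$$
Under $P_0$, outcomes are fair coins independent of $\sigma$. For $0<h\le1/8$, the population $P_j$ differs from $P_0$ only in that
$$\mathbb P\{Y(a_j)=1\mid\sigma\}=\frac12+\frac{h\sigma_jw_j}{\mu_\sigma(a_j)}.$$
Let $N_j$ be the number of replays spent on units whose observed treatment is $a_j$.

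**Lemma 9.** *Suppose $a_j\in S$ and $w(S)\le\min(2w_j,1/2)$.*

*(i) Under both populations, $w_j/2\le p\le3w_j$ and $d=1-w(S)\ge1/2$.*

*(ii) We have $\theta(P_0)=0$ and $\theta(P_j)\ge hd/36$.*

*(iii) Every procedure of finite cost satisfies $\mathrm{KL}(P_0\|P_j)\le8h^2w_j\,\mathbb E_0N_j$.*

*Proof.* Part (i) follows from the range of $\mu_\sigma$ and from $\mathbb E\mu_\sigma=w$.

For (ii), fix all signs except $\sigma_j$, and write $\mu_\pm$ and $p_\pm$ for the two possibilities. Then
$$\mu_+(a_l)-\mu_-(a_l)=\frac{w_j}2\{\mathbf 1(l=j)-w_l\},\qquad p_+-p_-=\frac{w_jd}2.\tag{10}$$
Under $P_j$, we have $\mathbb E(VY\mid\sigma)=(1-p)/2$ and $\mathbb E\{(1-V)Y\mid\sigma\}=p/2+h\sigma_jw_j$. Therefore
$$\theta(P_j)=-hw_j\,\mathbb E\frac{\sigma_j}p=hw_j\,\mathbb E\frac{p_+-p_-}{2p_+p_-}\ge\frac{hd}{36}.$$
Setting $h=0$ in the first equality gives $\theta(P_0)=0$.

For (iii), reveal all signs except $\sigma_j$ for every unit. This can only increase the divergence. The revealed signs and $(A,Y)$ have the same joint law under $P_0$ and $P_j$, because $h\sigma_jw_j$ averages to zero. So the logged data contribute nothing.

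The likelihood factorizes over units, and the procedure's choices depend only on its transcript. The hidden signs therefore remain independent across units given any transcript. For a unit with $A\ne a_j$, the posterior of $\sigma_j$ is the same under both populations. Replays of such a unit also contribute nothing.

Consider a unit with $A=a_j$. After any history, its two unnormalized posterior weights under $P_j$ equal those under $P_0$ multiplied by
$$f_\pm=1\pm\frac{2h(2Y-1)w_j}{\mu_\pm(a_j)}\in[1-4h,1+4h].$$
Let $\rho_0$ and $\rho_j$ be the posterior probabilities of $\sigma_j=1$ under the two populations. Then
$$|\rho_j-\rho_0|=\frac{\rho_0(1-\rho_0)|f_+-f_-|}{\rho_0f_++(1-\rho_0)f_-}\le4h.$$
The two predictive laws of the next replay differ by $(\rho_j-\rho_0)(\mu_+-\mu_-)$. Each gives $a_l$ mass at least $w_l/2$. By (10), their $\chi^2$ divergence, and hence their KL divergence, is at most
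$$8h^2w_j^2\sum_l\frac{\{\mathbf 1(l=j)-w_l\}^2}{w_l}=8h^2w_j(1-w_j).$$
The procedure stops almost surely under both populations, so the chain rule proves (iii). ∎

**Thinning a ladder.** Let $1\le\lambda\le k$. The $\lfloor k/\lambda\rfloor$ lightest points of an $x$-ladder of size $k$ have total weight at most $1/\lambda$. After rescaling to total weight one, they form an $(x/\lambda)$-ladder. Since $k_y\ge1$ for all $y\ge1$, it follows that
$$k_{x/\lambda}\ge k_x/(2\lambda)\qquad\text{for }1\le\lambda\le x.\tag{11}$$

**Proof of Theorem 4.** We first find a probability vector $w$ and an index set $J$ with $|J|\ge k_x/(6\Lambda)$ such that, for each $j\in J$, some $S_j\in\mathcal S$ satisfies
$$a_j\in S_j,\qquad w_j\ge\Lambda/x,\qquad w(S_j)\le\min(2w_j,1/2).$$

If $k_x\ge6\Lambda$, thin a largest $x$-ladder with $\lambda=\Lambda$, and let $J=\{j:w_j\le1/4\}$. At most three indices are excluded, so $|J|\ge k_x/\Lambda-4\ge k_x/(3\Lambda)$.

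If $k_x<6\Lambda$, take a set in $\mathcal S$ other than $\emptyset$ and $\mathcal A$. Put weight $1/2$ on one point inside it and on one point outside it. Let $J$ consist of the inside point.

Fix $j\in J$. Since $w_j/2\ge1/M$, we may take $c=w_j/2$ in (1). By Lemma 9(i) and (2),
$$\mathcal E(P_0,S_j)\le2K\Big(\frac1{\sqrt n}+\sqrt{\frac2{nw_j}}\Big)<\frac{5K}{\sqrt{nw_j}}.$$
Set $h=720K/\sqrt{nw_j}$. Then $h\le1/8$, because $nw_j\ge\Lambda K^2$. The last display reads $\mathcal E(P_0,S_j)<h/144$.

Both populations have full overlap for $S_j$, so $U=\theta/d$. By Lemma 9(ii), $U(P_j)-U(P_0)\ge h/36$. Lemma 8 therefore forces $\mathrm{KL}(P_0\|P_j)>1/8$. Lemma 9(iii) now gives
$$\mathbb E_0N_j>\frac1{64h^2w_j}=\frac n{\Lambda K^2}.$$
The counts $N_j$ refer to disjoint groups of units under the same population $P_0$. Summing over $J$ proves the bound. Lemma 9 does not depend on the number of logged units, which proves the last assertion. ∎

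## D Derivation of the Trichotomy

**Lemma 10.** *For every integer $M\ge1$:*

*(i) $r_M\le\mathfrak e$ and $q_m(\mu)\le\min(1,\mathfrak s/m)$;*

*(ii) $k_M\ge\min(\mathfrak s,M)$ and $k_M\ge\min(\mathfrak e,\lfloor\log_2M\rfloor)$;*

*(iii) $r_M\le1+2k_M\lceil\log_2(k_M+1)\rceil$.*

*Proof.* (i) The records of any sequence form a sequence in which every term is a record. So there are at most $\mathfrak e$ of them.

Call one of $m$ draws *isolated* if some $S\in\mathcal S$ contains it and none of the other $m-1$ draws. There are at most $\mathfrak s$ isolated draws. By exchangeability, their expected number is $mq_m(\mu)$.

(ii) For the first bound, take $\min(\mathfrak s,M)$ points from the definition of $\mathfrak s$ and give each the weight $1/M$. For the second, take a sequence of records of the stated length and give $a_j$ the weight $2^{-j}$. The set witnessing $a_j$ contains no earlier point, so its weight is at most $2\cdot2^{-j}$.

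(iii) Fix $\mu$ and draw an iid sequence. For $1\le j\le\lfloor\log_2M\rfloor$, let $Q_j$ consist of the draws with index in $(2^{j-1},2^j]$ that are isolated among the first $2^j$ draws. Then $\mathbb E|Q_j|=2^{j-1}q_{2^j}$. Since $q_m$ is nonincreasing,
$$\sum_j\mathbb E|Q_j|\ge\frac12\sum_{m=2}^Mq_m\ge\frac{r_M(\mu)-1}2.$$
Fix a realization for which $\sum_j|Q_j|$ is at least this large. All selected points are distinct. Each $Q_j$ is an $M$-ladder under equal weights $1/M$, so $|Q_j|\le k_M$.

Let $g=\lceil\log_2(k_M+1)\rceil$. Keep only the levels $j$ in the residue class modulo $g$ that holds the most points. Give each point of a retained level $Q_j$ the weight $2^{-j}\ge1/M$. The retained levels after $j$ have total weight at most
$$k_M\sum_{t\ge1}2^{-j-tg}=\frac{k_M2^{-j}}{2^g-1}\le2^{-j}.$$
A set that isolates a point of $Q_j$ contains no other point from level $j$ or earlier. Its weight is therefore at most $2\cdot2^{-j}$.

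The first retained level weighs at most $1/2$, and so do all later levels together. The retained points thus form an $M$-ladder of size at least $\{r_M(\mu)-1\}/(2g)$. Taking the supremum over $\mu$ proves (iii). ∎

**Proof of Theorem 5.** The upper bound in (7) is Theorem 3(b).

For the lower bound, let $M_\alpha=2\Lambda K_\alpha^2$. Then $x=\min(M,n/K_\alpha^2)\ge M/K_\alpha^2\ge2\Lambda$. Theorem 4, monotonicity of $k_x$ and (11) give
$$b^*_{n,M}\ge\frac{k_M}{12\Lambda^2K_\alpha^4}.$$
If $k_M<r_M$, Lemma 10(iii) gives $r_M\le3k_M\lceil\log_2(r_M+1)\rceil$. So in all cases $k_M$ is at least a universal multiple of $r_M/\log(2r_M)$. This proves (7). The three cases follow from (7) and Lemma 10(i)–(ii).

For the last assertion, distinct records have distinct witnessing sets, so $\mathfrak e\le|\mathcal S|$. Conversely, let $\mathcal S_0=\mathcal S$ be infinite and closed under complements.

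Given an infinite $\mathcal S_{j-1}$, choose a point $a_j$ on which its members disagree. This splits $\mathcal S_{j-1}$ into two nonempty parts. Let $\mathcal S_j$ be an infinite part, and choose $S_j$ from the other part. Label $a_j$ according to whether the members of $\mathcal S_j$ contain it.

The set $S_j$ agrees with the labels of $a_1,\dots,a_{j-1}$ and disagrees with the label of $a_j$. Pass to an infinite subsequence with a constant label. Along it, either the sets $S_j$ or their complements show that every term is a record. Hence $\mathfrak e=\infty$. ∎

## E Proofs under the Tail Condition

**Positive parts of Theorem 6.** Use Algorithm 1 with $z=z_\alpha$ and $\pi_m=m^{-\gamma}$ for $m\ge1$. Then
$$v(p)=1+\sum_{l\ge1}l^\gamma(1-p)^l\le C_\gamma p^{-1-\gamma}.$$
If $1+\gamma<\kappa$, then $\mathbb E[v(p);p>0]$ is bounded uniformly over $\mathcal T_\kappa$. Letting $c\downarrow0$ in (6) gives $\sup_{\mathcal T_\kappa}\mathcal E=O(n^{-1/2})$.

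By Proposition 2 and Lemma 10(i), the cost is at most
$$1+2\sum_{m\ge1}m^{-\gamma}\min(1,\mathfrak s/m).$$
This is finite for every $\gamma>0$ when $\mathfrak s<\infty$, and for every $\gamma>1$ in general. A suitable $\gamma$ exists when $\kappa>1$ and $\kappa>2$ respectively.

**Negative part of Theorem 6(a).** Take a set $S\in\mathcal S$ other than $\emptyset$ and $\mathcal A$, and support $\mu$ on one point inside it and one point outside it. Let $t=n^{-1/(1+\kappa)}$, with $n$ large enough that $t<1/2$. Let $p=t$ with probability $t^\kappa$, and $p=1/2$ otherwise. With fair-coin outcomes, this pair lies in $\mathcal T_\kappa$, and
$$\omega_{n,n}\ge\min\big\{t^\kappa,\sqrt{t^{\kappa-1}/n}\big\}=n^{-\kappa/(1+\kappa)}.$$
For $\kappa<1$, Proposition 1 therefore rules out the rate $n^{-1/2}$.

**Proof of Theorem 6(c).** It suffices to work in a coordinate plane. Put
$$k=\lceil(bn)^{1/(2+\kappa)}\rceil\ge2,\qquad R=\lceil k^\kappa\rceil.$$
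For $j=1,\dots,kR$, define
$$a_j=(j,j^2),\qquad S_j=\{(x,y):y\le2jx-j^2\}.$$
Then $a_l\in S_j$ if and only if $l=j$. The point $a_-=(0,-(kR)^2)$ lies in every $S_j$, and the point $a_+=(0,1)$ lies in none.

Divide the $a_j$ into $R$ blocks of size $k$, and define $P_0$ as follows.

- With probability $1/2$, the distribution $\mu$ is uniform on $\{a_-,a_+\}$.
- Otherwise, a block is chosen uniformly, and $\mu=\mu_\sigma$ on that block with all weights equal to $1/k$.

All outcomes are fair coins.

For every $S_j$, the first component ensures $d\ge1/4$. For $t<1/2$, the probability $\mathbb P(0<p\le t)$ is zero if $t<1/(2k)$. Otherwise it is at most $1/(2R)\le(2t)^\kappa$. Thus $(P_0,S_j)\in\mathcal T_\kappa$ for every $j$.

Some index $j$ has $\mathbb E_0N_j\le bn/(kR)$. Obtain $P_j$ by perturbing the outcome at $a_j$ within its block, as in Appendix C, with $h=1/8$. The observed treatment reveals a unit's component and block, so the proof of Lemma 9(iii) applies unchanged. It gives
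$$\mathrm{KL}(P_0\|P_j)\le\frac{\mathbb E_0N_j}{8k}\le\frac{bn}{8k^{2+\kappa}}\le\frac18.$$
By Lemma 9(ii), $\theta$ increases by at least $\frac1{2R}\cdot\frac h{72}=\frac1{1152R}$. The other terms of $F_+$ are unchanged. Lemma 8 gives
$$\mathcal E(P_0,S_j)\ge\frac1{4608R}\ge c_\kappa(bn)^{-\kappa/(2+\kappa)}.\qquad∎$$
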